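# THE SHARP COSTATE INCLUSION AT AN INFIMUM GAP

Claude

*Autonomous unpublished manuscript*

**Abstract.** Palladino and Vinter showed that an infimum gap forces abnormality of the nonsmooth Maximum Principle, both at relaxed processes (Type B) and at ordinary minimizers (Type A). In each case they obtained a weakened costate inclusion and asked whether the sharp one holds. We prove that it does for Type B, for arbitrary Lipschitz dynamics with state constraints, when the endpoint set is closed and is a countable union of $C^1$ manifolds, for instance a closed semialgebraic set. Transversality is expressed through Clarke's normal cone. Set separation is not available for such sets. We replace it by an exact relaxation theorem: for finitely many Lipschitz vector fields, every $L^1$-closed set of relaxed processes that is not of infinite codimension contains one that is uniformly close to an ordinary process with the same endpoints. For Type A the answer is negative, even for polynomial data.

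## 1. Introduction

This paper concerns the problem

$$
(P)\quad
\begin{cases}
\text{Minimize } g(x(0),x(1))\ \text{ subject to}\\
\dot x(t)=f(t,x(t),u(t)),\quad u(t)\in U(t)\ \text{ a.e. on }[0,1],\\
(x(0),x(1))\in C,
\end{cases}
$$

where $C\subset\mathbb R^n\times\mathbb R^n$ is closed. A solution $(x,u)$ of the second line is an *ordinary process*. A *relaxed process* $(x,\{\lambda^k,u^k\}_{k=0}^n)$ solves $\dot x=\sum_k\lambda^kf(t,x,u^k)$, with measurable $u^k(t)\in U(t)$ and measurable weights $\lambda^k(t)\ge0$ of sum one. A process of either kind is *admissible* if it satisfies the constraints.

Call an admissible relaxed process *isolated* if some uniform neighborhood of its trajectory contains no admissible ordinary trajectory. When $g$ is continuous, a relaxed process is isolated if its cost is below the infimum over nearby admissible ordinary processes. Isolated processes therefore account for all infimum gaps.

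Warga [13, 14, 15] discovered that gaps entail multipliers whose cost component is zero. Palladino and Vinter [11] proved two such results for Clarke's Maximum Principle, and each left a question open. Write $H(t,x,p,u)=p\cdot f(t,x,u)$.

**Type B.** An isolated relaxed process $(\bar x,\{\bar\lambda^k,\bar u^k\})$ has abnormal multipliers with

$$-\dot p(t)\in\sum_k\bar\lambda^k(t)\,\mathrm{co}\,\partial_xH(t,\bar x(t),p(t),\bar u^k(t)).\tag{1}$$

The Maximum Principle for the relaxed problem, however, has the *sharp* inclusion

$$-\dot p(t)\in\mathrm{co}\,\partial_x\Big\{\sum_k\bar\lambda^k(t)H(t,\cdot,p(t),\bar u^k(t))\Big\}(\bar x(t)).\tag{2}$$

Can (1) be replaced by (2)? The question is posed in [11, Comment (3) on Thm. 2.2], and the same loss is noted in [6, Remark 2.4].

**Type A.** A strong local minimizer $(\bar x,\bar u)$ that is not a relaxed strong local minimizer has abnormal multipliers, for an inclusion in which the control ranges over all of $U(t)$. Can the control be fixed at $\bar u(t)$ [11, Section 1]? This is known when localization is in the $L^1$ distance between controls; see the account in [9]. The question concerns the uniform distance between trajectories.

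Our results are as follows.

**(B)** Inclusion (2) holds for all the dynamics and state constraints allowed in [11], if $C$ is locally a countable union of $C^1$ manifolds, or is prox-regular. The transversality condition uses Clarke's normal cone, so it agrees with that of [11] whenever the limiting normal cone is convex (Theorems 2.1 and 3.1).

**(A)** The sharp Type A assertion is false for polynomial data (Proposition 4.1). It is also false for Lipschitz control-affine systems with a scalar control and a nonvanishing control field (Proposition 6.1).

We do not settle the Type B question for arbitrary closed sets, or with a nonconvex limiting cone in the transversality condition.

Neither of the established methods gives (B). Penalization [6, 11] linearizes along chattering controls. Chattering can correlate with fine oscillations of $\nabla_xf$, and this is what produces (1). Set separation [7, 10, 15] avoids that loss, but needs a continuous parametrization of $C$ by a tangent cone. Motta, Palladino and Rampazzo [9] provide one for sets that are locally prox-regular or locally contain their Clarke tangent cone. Bressan [2] showed that Clarke's cone cannot be used in this way in general, and Section 4 shows that the obstruction occurs for semialgebraic sets.

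Our approach works entirely with relaxed controls that are $L^1$-close to the reference control, where (2) governs the linearization. We show that, under normality, the admissible ones form a set that is not of infinite codimension. Theorem 2.2, the main new tool, then converts one of them into an ordinary process without moving its endpoints.

**Notation.** $B$ is the closed Euclidean unit ball and $d_A$ is the distance to $A$. The limiting subdifferential and normal cone are $\partial$ and $N_C$. Clarke's tangent cone is $T_C$, and its polar $T_C(e)^\circ=\overline{\mathrm{co}}\,N_C(e)$ is Clarke's normal cone. The definition of $T_C$ and compactness of the unit sphere give, for every $\eta>0$,

$$d_C(e+\tau)\le\eta|\tau|\quad\text{for all }e\in C\text{ near }\bar e\text{ and all small }\tau\in T_C(\bar e).\tag{3}$$

See [3] for these notions and for generalized Jacobians.

## 2. Sharp Conditions for an Infimum Gap

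Fix an admissible relaxed process $(\bar x,\{\bar\lambda^k,\bar u^k\})$ and put

$$\bar e=(\bar x(0),\bar x(1)),\qquad \bar f(t,x)=\sum_k\bar\lambda^k(t)f(t,x,\bar u^k(t)).$$

Our hypotheses on the dynamics are those of [11].

**(H1)** $f$ is measurable in $t$ and continuous in $(x,u)$. The multifunction $U$ is Borel measurable and has compact values.

**(H2)** There are $\varepsilon_0>0$ and $k,c\in L^1$ such that, for a.e. $t$ and all $u\in U(t)$, the map $f(t,\cdot,u)$ is $k(t)$-Lipschitz and bounded by $c(t)$ on $\bar x(t)+\varepsilon_0B$.

The endpoint set enters through a closed convex cone $T\subset\mathbb R^{2n}$.

**(HC)** One of the following holds.

- **(a)** $T=T_C(\bar e)$, and near $\bar e$ the set $C$ is a countable union of $C^1$ submanifolds, of any dimensions.
- **(b)** There is a continuous map $\rho$, from a neighborhood of $0$ in $T$ into $C$, with $\rho(\tau)=\bar e+\tau+o(|\tau|)$.

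**Theorem 2.1.** *Assume (H1), (H2) and (HC), and suppose the reference process is isolated. Then there is a nonzero $p\in W^{1,1}([0,1];\mathbb R^n)$ such that*

1. $-\dot p(t)\in\mathrm{co}\,\partial_x\{p(t)\cdot\bar f(t,\cdot)\}(\bar x(t))$ *a.e.;*
2. $(p(0),-p(1))\in T^\circ$;
3. $p(t)\cdot\dot{\bar x}(t)=\max_{u\in U(t)}p(t)\cdot f(t,\bar x(t),u)$ *a.e.*

**Comments.**

(1) Case (a) covers all closed semialgebraic and subanalytic sets, and all closed sets definable in an o-minimal structure [4]. No compatibility between the manifolds is required.

(2) If $C$ is convex or prox-regular, case (b) holds with $T^\circ=N_C(\bar e)$: take for $\rho(\tau)$ the projection of $\bar e+\tau$ on $C$, as in [9]. Case (b) is close to Warga's results with derivate containers [15]. The substance of the theorem is case (a).

To state the relaxation theorem, consider a system

$$\dot x=\sum_{j=1}^Nv_j(t)f_j(t,x).\tag{4}$$

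Here the $f_j$ are measurable in $t$, and are $k(t)$-Lipschitz and bounded by $c(t)$ on $\mathbb R^n$, with $k,c\in L^1$. We may take $c\ge1$.

For an interval $I$, let $\mathcal U_I$ be the set of measurable maps from $I$ to the unit simplex of $\mathbb R^N$. We use the norm $\int_Ic|v|$, which induces the usual $L^1$ topology on $\mathcal U_I$. A control is *ordinary* if its values are vertices of the simplex. Put $\mathcal X=\mathbb R^n\times\mathcal U_{[0,1]}$. For $z=(a,v)\in\mathcal X$, let $x_z$ be the solution of (4) starting at $a$, and let $E(z)=(x_z(0),x_z(1))$.

A closed subset $Z$ of a convex set $X$ in a normed space is *$d$-negligible* if every continuous map $[0,1]^d\to X$ is a uniform limit of continuous maps into $X\setminus Z$. It is *negligible* if this holds for every $d$. Negligible sets are the $Z$-sets of infinite-dimensional topology, and this is what we mean by infinite codimension. Note that $0$-negligible means having empty interior in $X$.

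**Theorem 2.2.** *Let $Z\subset\mathcal X$ be closed and not negligible, and let $\varepsilon>0$. Then there are $z=(a,v)\in Z$ and an ordinary control $u$ such that*

$$E(a,u)=E(z),\qquad\|x_{(a,u)}-x_z\|_{L^\infty}\le\varepsilon .$$

**Comment.** No differentiability, controllability or normality is assumed. The set $Z$ may lie far in $L^1$ from every ordinary control. For an arbitrary closed $C$, the theorem says that the admissible processes of (4) in a small closed tube about an isolated one form a negligible set.

## 3. State Constraints

Now add the constraint $h(t,x(t))\le0$ for all $t\in[0,1]$, and include it in the meaning of "admissible" and "isolated".

**(H3)** On the tube $|x-\bar x(t)|\le\varepsilon_0$, the function $h$ is upper semicontinuous, and $k_h$-Lipschitz in $x$.

Let $M$ be the set of limits $(t,m)$ of sequences $(t_i,\nabla_xh(t_i,x_i))$ with $x_i\to\bar x(t)$ and $h(t_i,x_i)>0$. This set is compact, and $h(t,\bar x(t))=0$ whenever $(t,m)\in M$. As usual,

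$$\partial_x^>h(t,\bar x(t))=\mathrm{co}\{m:(t,m)\in M\}.$$

**Theorem 3.1.** *Assume (H1)–(H3) and (HC), and suppose the reference process is isolated. Then there are $p\in W^{1,1}$, a finite Borel measure $\mu\ge0$ on $[0,1]$ and a $\mu$-integrable function $m$ such that, with $q(t)=p(t)+\int_{[0,t]}m\,d\mu$,*

1. $\|p\|_{L^\infty}+\|\mu\|_{TV}\ne0$;
2. $-\dot p(t)\in\mathrm{co}\,\partial_x\{q(t)\cdot\bar f(t,\cdot)\}(\bar x(t))$ *a.e.;*
3. $(p(0),-q(1))\in T^\circ$;
4. $q(t)\cdot\dot{\bar x}(t)=\max_{u\in U(t)}q(t)\cdot f(t,\bar x(t),u)$ *a.e.;*
5. $m(t)\in\partial^>_xh(t,\bar x(t))$ *$\mu$-a.e., and* $\operatorname{supp}\mu\subset\{t:h(t,\bar x(t))=0\}$.

Theorem 2.1 is the case $h\equiv-1$.

## 4. Examples

### 4.1. The sharp inclusion excludes more gaps

Take $U=\{-1,1\}$ and

$$\dot x=(u,\ 0,\ x_1^2+x_2+2u|x_2|),\qquad x_1(0)=x_3(0)=x_3(1)=0.$$

Let $\bar x\equiv0$, with equal weights on $u=\pm1$. The costate $p\equiv(0,0,1)$ is an abnormal multiplier for (1), so the test in [11] is inconclusive.

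Inclusion (2) gives $-\dot p_2=p_3$ with $p_3$ constant, while $p_2(0)=p_2(1)=0$. It follows that $p\equiv0$. By Theorem 2.1, the process is not isolated.

### 4.2. Failure of the sharp Type A assertion

Consider the problem

$$
\begin{cases}
\text{Minimize }x_5(1)\text{ subject to }u(t)\in\{-1,0,1\},\\
\dot x=\big(u,\ 0,\ 0,\ x_1^2+x_2(2u^2-1),\ -x_3(2u^2-1)\big),\\
x_1(0)=x_4(0)=x_5(0)=0,\quad x_2(0)\ge0,\quad x_3(0)\ge0,\quad x_4(1)\le0 .
\end{cases}\tag{5}
$$

**Proposition 4.1.** *The process $(\bar x,\bar u)\equiv(0,0)$ is a minimizer of (5), and is not a relaxed strong local minimizer. Yet it has no nonzero abnormal multiplier satisfying the adjoint equation along $\bar u$.*

*Proof.* Given an ordinary process satisfying the initial constraints, put $s=\int_0^1(2u^2-1)\,dt$. Its cost is $-x_3s$. If this is negative, then $s>0$, so $x_1\not\equiv0$ and

$$x_4(1)=\int_0^1x_1^2\,dt+x_2s>0 .$$

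Hence no admissible ordinary process has negative cost.

Now take equal weights on $u=\pm1$, with $x_2=0$ and $x_3=\alpha>0$. This gives the admissible relaxed trajectory $(0,0,\alpha,0,-\alpha t)$, which has cost $-\alpha$ and tends to $\bar x$ as $\alpha\to0$.

An abnormal costate has $p(1)=(0,0,0,-\nu,0)$ with $\nu\ge0$, and $p_2(0)\le0$. Along $\bar u=0$ we have $p_4\equiv-\nu$ and $-\dot p_2=\nu$, so $p_2(0)=\nu$. Thus $\nu=0$ and $p\equiv0$. ∎

### 4.3. Why a fixed point argument is not enough

Here is a semialgebraic instance of the phenomenon found in [2]. Let $\Theta_1:\mathbb R^4\to\mathbb R^3$ be the positively homogeneous extension of the Hopf map. On $\mathbb C^2$ let $\Theta_2(w_1,w_2)=(w_1^2/|w_1|,w_2)$, extended by continuity. Put

$$\Theta=\Theta_2\circ(\Theta_1\times\mathrm{id}):\mathbb R^5\to\mathbb R^4,\qquad C=\{(\Theta(\xi),|\xi|\xi):\xi\in\mathbb R^5\}.$$

Both factors of $\Theta$ are open at a uniform linear rate, while $|\xi|\xi$ has strict derivative zero at the origin. Therefore $T_C(0)=\mathbb R^4\times\{0\}$, and the plane $\{0\}\times\mathbb R^5$ is transversal to this cone.

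On the unit sphere, $\Theta$ represents twice the generator of $\pi_4(S^3)=\mathbb Z/2$, so it is null-homotopic. Hence there is a continuous map $\tilde\Theta$ that equals $\Theta$ outside $\varepsilon B$ and has norm $\varepsilon$ inside. The surface $\xi\mapsto(\Theta(\xi)-\tilde\Theta(\xi),|\xi|\xi)$ lies within $2\varepsilon$ of the plane and misses $C$.

Thus a transversal intersection with $C$ need not survive the uniformly small errors introduced by chattering.

## 5. Proofs

### 5.1. Proof of Theorem 2.2

For $v\in\mathcal U_I$, let $\Phi_v:\mathbb R^n\to\mathbb R^n$ be the flow of (4) across $I$. Call an ordinary control *switched* if it is piecewise constant with finitely many pieces. We use the following standard facts:

- the maps $\Phi_v$ are uniformly bi-Lipschitz homeomorphisms;
- $\Phi_{v_i}\to\Phi_v$ locally uniformly when $v_i\to v$ weakly;
- switched controls are weakly sequentially dense in $\mathcal U_I$.

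The first lemma adapts Krener's dimension-raising argument [8]. Since the flows are only Lipschitz, we use normal currents in place of submanifolds. We need three facts from [5, 4.1.9, 4.1.14, 4.1.21]:

- normal currents have Lipschitz push-forwards, which converge weakly when the maps converge uniformly with bounded Lipschitz constants;
- the homotopy formula holds for Lipschitz homotopies;
- the mass measure of a normal $d$-current vanishes on $\mathcal H^d$-null sets.

**Lemma 5.1.** *Let $a\in\mathbb R^n$ and $v_0\in\mathcal U_I$, and partition $I$ into finitely many intervals. There are a control $v$, switched on at most $n$ of these intervals and equal to $v_0$ on the others, and a switched control $u$, such that $\Phi_v(a)=\Phi_u(a)$.*

*Proof.* At each partition point in turn, we construct an integer $d\le n$, a normal $d$-current $R$ supported in a Lipschitz image of $[0,1]^d$, and an open ball $O$. They will have the following properties:

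- $O$ meets $\operatorname{spt}R$ but not $\operatorname{spt}\partial R$;
- each point of $O\cap\operatorname{spt}R$ is reached from $a$ at that time by a switched control, and also by a control that is switched on $d$ intervals and equals $v_0$ on the others.

At the last partition point this proves the lemma. At the first, take $d=0$ and the Dirac mass at $a$.

Suppose $R$ and $O$ are given, and let $\Phi$ now denote flows across the next interval $J$. Choose an open ball $O'$ centered on $\Phi_{v_0}(\operatorname{spt}R)$, with closure in $\Phi_{v_0}(O)$. Take switched controls $u_i$ converging weakly to $v_0$ on $J$. Let $u_{ij}^s$ equal $u_j$ before time $s$ and $u_i$ afterwards.

As $i,j\to\infty$, the controls $u_{ij}^s$ converge weakly to $v_0$, uniformly in $s$. After discarding finitely many terms, we therefore have

$$\Phi_{u_{ij}^s}(\operatorname{spt}R\setminus O)\cap O'=\emptyset\quad\text{for all }i,j,s.\tag{6}$$

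Put $R_i=(\Phi_{u_i})_\#R$ and $R_\infty=(\Phi_{v_0})_\#R$. Then $R_i\to R_\infty$ weakly, and $\operatorname{spt}R_\infty=\Phi_{v_0}(\operatorname{spt}R)$.

If $R_1=R_\infty$ in $O'$, continue with $d$, $R_\infty$ and $O'$. Indeed, each point of $O'\cap\operatorname{spt}R_\infty$ is then reached from $O\cap\operatorname{spt}R$ by $v_0$, and also by $u_1$.

Otherwise $R_j\ne R_1$ in $O'$ for some $j$. The map $\Psi(s,y)=\Phi_{u_{1j}^s}(y)$ is Lipschitz once $s$ is reparametrized over $[0,1]$ in proportion to $\int^sc$. Put $R'=\Psi_\#([0,1]\times R)$. By (6) and the homotopy formula,

$$\partial R'=R_j-R_1\ne0\quad\text{in }O'.$$

Thus $R'\neq0$ in $O'$, and in particular $d+1\le n$. The compact set $\operatorname{spt}R_1\cup\operatorname{spt}R_j$ is $\mathcal H^{d+1}$-null, so some point of $O'\cap\operatorname{spt}R'$ lies outside it. Continue with $d+1$, $R'$ and a small ball about that point. By (6), every point of $O'\cap\operatorname{spt}R'$ is reached from $O\cap\operatorname{spt}R$ by one of the switched controls $u_{1j}^s$. ∎

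The next lemma is of Kuratowski–Ulam type. Related selection and product theorems for $Z$-sets appear in [1, 12]; we prove the form we need.

If $X$ is complete and $Z$ is $d$-negligible, the maps missing $Z$ form a dense open subset of $C([0,1]^d,X)$. By Baire's theorem, countably many such sets can be avoided simultaneously.

**Lemma 5.2.** *Let $X,Y$ be closed convex subsets of separable Banach spaces, and let $d\ge1$. Suppose $Z\subset X\times Y$ is closed and not $d$-negligible. Write $Z_x=\{y:(x,y)\in Z\}$. Then there is a closed set $Z'\subset X$ with one of the following properties.*

**(I)** *$Z'$ is not $d$-negligible, and $Z'\times O\subset Z$ for some nonempty open $O\subset Y$.*

**(II)** *$Z'$ is not $(d-1)$-negligible, and no fiber $Z_x$ with $x\in Z'$ is $d$-negligible.*

*Proof.* Suppose both fail, and put $Q=[0,1]^d$. Take countable bases of nonempty open sets, $\{O_i\}$ for $Y$ and $\{\mathcal O_i\}$ for $C(Q,Y)$. The closed sets $\{x:O_i\subset Z_x\}$ are $d$-negligible. The closed sets $\{x:\text{every map in }\mathcal O_i\text{ meets }Z_x\}$ are $(d-1)$-negligible.

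Let $(\alpha,\gamma):Q\to X\times Y$ be continuous. We shall approximate it by a map missing $Z$, which is a contradiction.

A small perturbation of $\alpha$ on a coordinate slice extends to $Q$ by convex interpolation. By Baire's theorem we may therefore perturb $\alpha$ so that

- $Z_{\alpha(t)}$ has empty interior for all $t\in Q$;
- $Z_{\alpha(t)}$ is $d$-negligible whenever $t$ has a dyadic coordinate.

We prove the following assertion for $j=d,d-1,\dots,-1$.

> There are continuous maps $\kappa:Q\to Q$ and $\gamma':Q\to Y$, arbitrarily close to the identity and to $\gamma$, such that $\kappa$ maps a neighborhood of
> $$D=\{s:(\alpha(\kappa(s)),\gamma'(s))\in Z\}$$
> into the $j$-skeleton $\Gamma$ of a dyadic subdivision of $Q$.

The case $j=d$ holds with $\kappa=\mathrm{id}$ and $\gamma'=\gamma$. The case $j=-1$ says that $D$ is empty, as required.

Assume the assertion for some $j\ge0$. Choose a continuous $\chi:Q\to[0,1]$, supported in $\kappa^{-1}(\Gamma)$ and equal to $1$ on an open set $\Omega\supset D$. Let $\varepsilon>0$. For every sufficiently fine dyadic subdivision, each closed $j$-cell $\sigma\subset\Gamma$ admits a continuous $\gamma_\sigma:\kappa^{-1}(\sigma)\to Y$, within $\varepsilon$ of $\gamma'$, such that

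$$(\alpha(t),\gamma_\sigma(s))\notin Z\quad\text{for all }t\in\sigma,\ s\in\kappa^{-1}(\sigma).\tag{7}$$

To see this for $j<d$, choose for each $t\in\Gamma$ an approximation of $\gamma'$ that misses $Z_{\alpha(t)}$. For $j=d$, choose instead a constant near $\gamma(t)$ that lies outside $Z_{\alpha(t)}$. In both cases the choice remains valid near $t$, and compactness of $\Gamma$ gives (7).

Call the concentric closed cell of half the side length the *core* of $\sigma$; a vertex is its own core. Define $\kappa':Q\to Q$ coordinatewise. On each interval of the subdivision, it collapses the two outer quarters to the endpoints and stretches the middle half over the interval. Thus $\kappa'$ maps $\sigma$ into itself, and maps its points outside the core to its boundary.

Take continuous $\chi_\sigma:\Gamma\to[0,1]$, equal to $1$ on the core of $\sigma$ and supported in its relative interior. Set

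$$\gamma''=\gamma'+\chi\sum_\sigma(\chi_\sigma\circ\kappa)(\gamma_\sigma-\gamma').$$

Consider the map $(\alpha\circ\kappa'\circ\kappa,\gamma'')$. If $\varepsilon$ and the mesh are small, it misses $Z$ on the compact set $Q\setminus\Omega$. By (7), it also misses $Z$ at each $s\in\Omega$ for which $\kappa(s)$ lies in a core. The remaining points form an open set, which $\kappa'\circ\kappa$ maps into the $(j-1)$-skeleton. This completes the induction. ∎

**Proposition 5.3.** *Let $a\in\mathbb R^n$, and let $Z\subset\mathcal U_I$ be closed and not $d$-negligible. Then $\Phi_v(a)=\Phi_u(a)$ for some $v\in Z$ and some ordinary $u$.*

*Proof.* We use induction on $d$, for all $I$ and $a$ at once. If $d=0$, then $Z$ has an interior point $v_0$, and Lemma 5.1 applies with a fine partition.

Let $d\ge1$. Bisect $I$ into $I^-$ and $I^+$, and apply Lemma 5.2 to $\mathcal U_I=\mathcal U_{I^-}\times\mathcal U_{I^+}$. We claim that the halves can be labelled $I_1,J_1$ so that there exist

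- a point $a_1\in\mathbb R^n$,
- a closed set $Z_1\subset\mathcal U_{I_1}$ that is not $d$-negligible,
- a compact set $\mathcal K_1\subset\mathcal U_{J_1}\times\mathcal U_{J_1}$ of pairs whose second member is ordinary,

with this property:

> Each member of $Z_1$ extends to some $v\in Z$ whose trajectory from $a$ enters $I_1$ at $a_1$. Moreover, there is $u$ with $(v|_{J_1},u)\in\mathcal K_1$ that joins the same two states across $J_1$.

In case (II), the induction hypothesis gives $v^-\in Z'$ and an ordinary $u^-$ with $\Phi_{v^-}(a)=\Phi_{u^-}(a)$. Take $I_1=I^+$, $a_1=\Phi_{v^-}(a)$, $Z_1=Z_{v^-}$ and $\mathcal K_1=\{(v^-,u^-)\}$.

In case (I), fix $v_0\in O$. Partition $I^+$ so finely that every control differing from $v_0$ on at most $n$ of the intervals belongs to $O$. Let $\mathcal K^l$ be the compact set of pairs $(v^+,u^+)$ of the form described in Lemma 5.1 with at most $l$ switchings. By that lemma, $Z'$ is the union of the closed sets

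$$Z^l=\{v^-\in Z':\Phi_{v^+}(\Phi_{v^-}(a))=\Phi_{u^+}(\Phi_{v^-}(a))\text{ for some }(v^+,u^+)\in\mathcal K^l\}.$$

By Baire's theorem, some $Z^l$ is not $d$-negligible. Take $I_1=I^-$, $a_1=a$, $Z_1=Z^l$ and $\mathcal K_1=\mathcal K^l$. The claim is proved.

Repeat the construction with $(I_1,a_1,Z_1)$, and so on. We obtain nested intervals $I_i$ shrinking to a point, complementary halves $J_i$, and compact sets $\mathcal K_i$.

Extend a member of $Z_i$ successively to a control $v_i\in Z$. For each $j\le i$, there is an ordinary $u_{ij}$ with $(v_i|_{J_j},u_{ij})\in\mathcal K_j$ that joins the same states as $v_i$ across $J_j$. Along a diagonal subsequence these pairs converge for every $j$. Hence $v_i$ converges in $L^1$ to some $v\in Z$, and on each $J_j$ an ordinary control joins the same states as $v$.

Concatenate the corresponding ordinary arcs. They are defined off a single point, have speed at most $c$, and lie within $2\int_{J_j}c$ of the trajectory of $v$ on $J_j$. They therefore form an ordinary trajectory on $I$ with the required endpoints. ∎

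*Proof of Theorem 2.2.* Choose $d\ge1$ for which $Z$ is not $d$-negligible. Either alternative of Lemma 5.2 gives $a\in\mathbb R^n$ such that $Z_a$ is not $d$-negligible.

Choose $0=t_0<\dots<t_L=1$ with $\int_{t_{l-1}}^{t_l}c\le\varepsilon/2$. Consider the system formed by $L$ copies of (4), driven by the same control, in which the $l$th copy is stopped at time $t_l$. Proposition 5.3, applied to this system at $(a,\dots,a)$, gives $v\in Z_a$ and an ordinary $u$ whose trajectories agree at every $t_l$. These trajectories are within $\varepsilon$ of each other. ∎

### 5.2. Proof of Theorem 3.1

Suppose that no multipliers as in the theorem exist. We show that the reference process is not isolated.

Composing $f(t,\cdot,u)$ with the projection on $\bar x(t)+\varepsilon_0B$, we may assume that (H2) holds globally. We shall choose finitely many controls $u_1,\dots,u_J$ and consider (4) with the fields $f(t,x,\bar u^k(t))$ and $f(t,x,u_j(t))$. The reference process is then a point $\bar z\in\mathcal X$, and ordinary controls of (4) give ordinary processes of $(P)$. Let $\ell$ be a Lipschitz constant for both $E$ and $z\mapsto x_z$.

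We use Brouwer's theorem in the following form: a continuous map $\Lambda$ from the unit ball of a Euclidean space into that space has a zero if $|\Lambda(b)-rb|\le r$ for all $b$.

The next lemma uses mollification in the manner of Warga [15].

**Lemma 5.4.** *One can choose $u_1,\dots,u_J$ and constants $K\ge1$ and $\beta,\delta>0$ as follows. Whenever $\|z-\bar z\|\le\delta$ and $0<r\le\delta$, there is a continuous map $b\mapsto(z_b,\tau_b)$ from $B\subset\mathbb R^{2n}$ to $\mathcal X\times T$ with*

$$\|z_b-z\|\le Kr,\qquad|\tau_b|\le Kr,\qquad|E(z_b)-E(z)-\tau_b-rb|\le r/4.\tag{8}$$

*If $x_z$ satisfies the state constraint, then so does every arc within $\beta r$ of $x_{z_b}$.*

*Proof.* **Step 1: linear systems.** Let $\mathcal A$ be the weakly compact set of $L^1$ selections of the generalized Jacobian of $\bar f(t,\cdot)$ at $\bar x(t)$. For $A\in\mathcal A$, consider all solutions of

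$$\dot y=Ay+\sum_j\theta_j\big(f(t,\bar x,u_j)-\dot{\bar x}\big),\qquad y(0)=y_0.\tag{9}$$

Here the sum is finite, $\theta_j\ge0$, and the $u_j$ are arbitrary controls. We claim that the convex cone of pairs

$$\big((y(0),y(1))-\tau,\ \ (t,m)\mapsto m\cdot y(t)+\psi(t,m)\big),\qquad\tau\in T,\quad0\le\psi\in C(M),$$

is all of $\mathbb R^{2n}\times C(M)$.

If not, then either its first projection is a proper convex cone, or it has nonempty interior. In both cases some nonzero functional $((\nu_0,\nu_1),\tilde\mu)$ is nonnegative on it, and necessarily $\tilde\mu\ge0$.

Let $\mu$ be the time marginal of $\tilde\mu$, and let $m(t)$ be the conditional mean of $m$. These satisfy condition 5. Define $p$ and $q$ by $-\dot p=A^{\mathsf T}q$ and $q(1)=-\nu_1$. Then condition 2 holds, by [3, Thm. 2.6.6]. Integration by parts turns the separation inequality into

$$(\nu_0-p(0))\cdot y_0-(\nu_0,\nu_1)\cdot\tau-\sum_j\theta_j\int_0^1q\cdot\big(f(t,\bar x,u_j)-\dot{\bar x}\big)\,dt\ge0 .$$

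This gives $p(0)=\nu_0$, and hence conditions 1 and 3. Condition 4 follows by measurable selection. We assumed that no such multipliers exist, so the claim holds.

The solution of (9) depends continuously on $A$, from the weak topology to the uniform one. By compactness of $\mathcal A\times B$, there is a finite list of data $(y_0,\{\theta_j,u_j\},\tau)$ such that, for each $(A,b)\in\mathcal A\times B$, some entry satisfies

$$|(y(0),y(1))-\tau-b|<\tfrac18,\qquad m\cdot y(t)<-\tfrac12\ \text{ on }M.\tag{10}$$

Let $u_1,\dots,u_J$ be the controls occurring in the list. We write its entries as $(\zeta',\tau')$, with $\zeta'\in\mathbb R^n\times\mathbb R_+^J$.

**Step 2: mollification.** For $z=(a,v)$ and small $\zeta=(y_0,\theta)\in\mathbb R^n\times\mathbb R^J_+$, put

$$z\oplus\zeta=\Big(a+y_0,\ \big(1-\textstyle\sum_j\theta_j\big)v+\theta\Big),$$

where $\theta_j$ is added to the weight of $u_j$. Let $x^\omega$ denote trajectories after all the fields are mollified in $x$ at scale $\omega$.

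There is $\delta_1>0$ with the following property. If $\|z-\bar z\|,|\zeta|,\omega\le\delta_1$ and $b\in B$, then for some entry $(\zeta',\tau')$ the arc $y=(D_\zeta x^\omega_{z\oplus\zeta})\zeta'$ satisfies

$$|(y(0),y(1))-\tau'-b|<\tfrac18,\qquad\nabla_xh(t,x)\cdot y(t)\le-\tfrac13.\tag{11}$$

The second inequality is required wherever $|x-\bar x(t)|\le\delta_1$, $h(t,x)>0$ and the gradient exists.

Otherwise, take a sequence of counterexamples with $\delta_1\to0$. Their weights converge to the reference weights *strongly*. The matrix of the variational equation therefore differs from the Jacobian of the mollification of $\bar f$ by a term tending to zero in $L^1$. This is the point at which (2) arises in place of (1).

By upper semicontinuity and convexity of the generalized Jacobian, a subsequence of these matrices converges weakly to some $A\in\mathcal A$. We may assume that the vectors $b$ converge too. For the entry supplied by (10), the arcs $y$ converge uniformly to the solution of (9). By the definition of $M$, (11) then holds far along the subsequence, a contradiction.

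**Step 3: integration.** Fix $0<\beta\le1/16$ with $12\beta k_h\le1$. Given $z$ and $r$, choose $\omega\le\delta_1$ so small that mollification changes every trajectory by at most $\beta r$.

With $-1/4$ in place of $-1/3$, the inequalities (11) persist near each $(\zeta,b)$ and are preserved under convex combinations. A partition of unity gives a smooth convex combination $(\zeta',\tau')(\zeta,b)$ of the entries that satisfies them. Solve

$$\frac{d}{ds}(\zeta,\tau)=(\zeta',\tau')(\zeta,b),\qquad(\zeta,\tau)(0)=0,$$

and set $z_b=z\oplus\zeta(r)$ and $\tau_b=\tau(r)$. For small $\delta$ this is well defined and gives (8), with $K$ independent of $z$ and $r$.

Let $y_s$ be the arc in (11) at parameter $s$. If $\|x'-x_{z_b}\|_{L^\infty}\le\beta r$, then for each $t$

$$x'(t)=x_z(t)+\int_0^r(y_s(t)+w)\,ds\quad\text{for some }|w|\le3\beta .$$

Wherever $h(t,\cdot)>0$ along this path, its generalized directional derivative in the direction $y_s(t)+w$ is at most $-\frac14+3\beta k_h\le0$. Hence $h(t,x_z(t))\le0$ implies $h(t,x'(t))\le0$. ∎

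Put $Z=E^{-1}(C)$. It now suffices to find a closed, non-negligible subset of $Z$ whose trajectories lie arbitrarily near $\bar x$, and such that all arcs within a fixed distance of them satisfy the state constraint. Theorem 2.2 then yields admissible ordinary processes arbitrarily near $\bar x$.

#### Case (HC)(b)

Apply Lemma 5.4 at $\bar z$ with $r$ small. Every continuous family $\tilde z_b$ close enough to $z_b$ satisfies $|E(\tilde z_b)-\rho(\tau_b)-rb|\le r$. By Brouwer's theorem it meets $Z$. The points of $Z$ within distance $\beta r/(2\ell)$ of $\{z_b:b\in B\}$ form the required subset.

#### Case (HC)(a)

Let $V=T-T$, and fix $\tau_0$ with $\tau_0+(V\cap B)\subset T$. Below, $O(\eta)$ denotes a quantity bounded by $\eta$ times a constant that depends only on $K$, $\ell$ and $\tau_0$. We fix $\eta>0$ small in terms of these data, and then work so close to $\bar z$ that (3) applies.

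**Step 1: an error bound.** By (8) and Brouwer's theorem,

$$\text{for each }|w|\le r/2\text{ there is }b\text{ with }E(z_b)=E(z)+w+\tau_b.\tag{12}$$

For $z\notin Z$, take $r=2d_C(E(z))$, and let $E(z)+w$ be a nearest point of $C$. By (3),

$$d_C(E(z_b))\le\eta Kr\le\tfrac12d_C(E(z)).$$

Iterating and summing the displacements, we obtain

$$d_Z(z)\le4K\,d_C(E(z))\quad\text{for }z\text{ near }\bar z.\tag{13}$$

**Step 2: reduction to one manifold.** Apply (12) at $\bar z$ with $w=0$. Then $d_C(E(z_b))=o(r)$, so (13) gives $z_1\in Z$ at distance $o(r)$ from $z_b$. For small $r$, the point $z_1$ is as near to $\bar z$ as we wish. By Lemma 5.4, all arcs within $\beta r/2$ of $x_{z_1}$ satisfy the state constraint.

Each manifold in (HC)(a) is a countable union of compact sets. Apply Baire's theorem to their preimages in a small relatively open neighborhood of $z_1$ in $Z$. We obtain $z_0$ in that neighborhood and an embedded $C^1$ manifold $S\subset C$ such that $E(z)\in S$ for all $z\in Z$ near $z_0$. Together with (13), this gives

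$$d_S(E(z))\le4K\ell\,d_C(E(z))\quad\text{for all }z\in\mathcal X\text{ near }z_0.\tag{14}$$

It remains to show that $Z$ is not negligible in any closed ball about $z_0$. This is not immediate, because the constraint $E(z)\in S$ may be abnormal. We shall use (14) to discard its redundant equations.

Put $e_0=E(z_0)$. Let $F$ be the tangent space of $S$ at $e_0$, and let $P$ be the orthogonal projection on $F^\perp$. Near $e_0$, the manifold $S$ is a graph over $F$. Let $\phi(e)\in F^\perp$ be the displacement of $e$ from this graph. Then $\phi$ is $C^1$, and near $e_0$

$$e-\phi(e)\in S,\qquad D\phi(e_0)=P,\qquad|\phi(e)|\le2d_S(e).\tag{15}$$

**Step 3: a relatively interior vector of $T$ that is almost tangent to $S$.** Apply (12) at $z_0$, with $w=s\tau_0$ and $r=2s(1+|\tau_0|)$. We obtain points tending to $z_0$ as $s\downarrow0$, with endpoints $e_0+s\tau^s$, where $\tau^s\in\tau_0+T$ is bounded in terms of $K$ and $\tau_0$.

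By (3) and (14), $d_S(e_0+s\tau^s)=O(\eta)s$. A cluster point $\tau^*$ of $\tau^s$ therefore obeys the same bound as $\tau^s$ and satisfies

$$\tau^*+(V\cap B)\subset T,\qquad|P\tau^*|=O(\eta).\tag{16}$$

**Step 4: discarding equations.** Take a singular value decomposition of $P|_V$. Let $G\subset F^\perp$ be spanned by the images of the singular vectors whose singular value exceeds $1/(8K)$. Let $\Pi$ be the orthogonal projection on $W=(F+G)^\perp$. Then

- each $\xi\in G$ equals $Py$ for some $y\in V$ with $|y|\le8K|\xi|$;
- $|\Pi\tau|\le|\tau|/(8K)$ for all $\tau\in V$.

We claim that, for $z$ near $z_0$,

$$\Pi\phi(E(z))=0\quad\Longrightarrow\quad z\in Z.\tag{17}$$

Put $e=E(z)$, and suppose that $\xi=\phi(e)$ lies in $G$. Write $\xi=Py$ as above, and set $\tau=y+|y|\tau^*$. By (16),

$$\tau\in T,\qquad|\tau|\le8K(1+|\tau^*|)|\xi|,\qquad|P\tau-\xi|=O(\eta)|\xi|.$$

Since $\|D\phi-P\|\le\eta$ near $e_0$, it follows that $|\phi(e-\tau)|=O(\eta)|\xi|$. The point $e'=e-\tau-\phi(e-\tau)$ lies in $S\subset C$. Hence (3) gives

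$$d_C(e)\le|\phi(e-\tau)|+d_C(e'+\tau)=O(\eta)|\xi|.$$

By (14) and (15),

$$|\xi|\le8K\ell\,d_C(e)=O(\eta)|\xi|.$$

As $\eta$ is small, $\xi=0$. Thus $e\in S$, which proves (17).

**Step 5: conclusion.** Take the family of Lemma 5.4 at $z_0$, restricted to $b\in W\cap B$. By (8) and (15), for small $r$,

$$|\Pi\phi(E(z_b))-rb|\le\frac r4+|\Pi\tau_b|+o(r)\le\frac{3r}8+o(r)\le\frac r2 .$$

By Brouwer's theorem, every continuous family close enough to this one contains a zero of $\Pi\circ\phi\circ E$. By (17), that zero belongs to $Z$. If $W=\{0\}$, then (17) says directly that $Z$ contains a neighborhood of $z_0$.

Hence the intersection of $Z$ with any small closed ball about $z_0$ is not negligible. By Step 2 it is a subset of the required kind, and Theorem 3.1 is proved. ∎

## 6. Control-Affine Systems

For dynamics $f_1(t,x)+B(t,x)u$, the sharp Type A assertion is proved in [11, Thm. 6.1] when the matrix $B$ is uniformly injective and continuously differentiable in $x$. Since Theorem 3.1 needs no differentiability, one might expect Lipschitz continuity of $B$ to be enough. It is not.

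For $i\ge1$ define

$$r_i(t)=(-1)^{\lfloor2^it\rfloor},\qquad w_i(t)=\frac12\int_0^tr_i,\qquad\chi_i(s)=d_{\mathbb R\setminus(2^{-i},2^{1-i})}(s).$$

In problem (5), replace the last two differential equations by

$$
\begin{aligned}
\dot x_4&=-x_2+\sum_i\Big[\chi_i(x_3)(x_1-w_i(t))^2+4\min\{x_2^+,\chi_i(x_3)\}\,r_i(t)u\Big],\\
\dot x_5&=3x_2+\sum_i\chi_i(x_3)\big(1-4r_i(t)u\big).
\end{aligned}
$$

At most one term of each sum is nonzero at any point, so the dynamics are locally Lipschitz in $x$, uniformly in $t$. They are affine in $u$, and the first component of the control field is $1$.

**Proposition 6.1.** *For this problem, $(\bar x,\bar u)\equiv(0,0)$ is a minimizer and is not a relaxed strong local minimizer. No relaxed control generating $\bar x$ has a nonzero abnormal multiplier satisfying (2).*

*Proof.* Suppose an ordinary process satisfies the initial constraints and has negative cost. Then $\chi=\chi_i(x_3)>0$ for some $i$. With $s=\int_0^1r_iu\le1$, negativity of the cost gives

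$$3x_2<\chi(4s-1)\le3\chi.$$

So $x_2<\chi$ and $4s>1$. Since $|\dot w_i|=1/2$, we have $x_1\not\equiv w_i$. Therefore

$$x_4(1)=x_2(4s-1)+\chi\int_0^1(x_1-w_i)^2\,dt>0,$$

and the process is not admissible.

Next take $x_2=0$, $x_3=3\cdot2^{-i-1}$, and equal weights on the controls $0$ and $r_i$. These relaxed processes are admissible and have cost $-2^{-i-1}$. Their trajectories converge uniformly to $0$.

Finally, any relaxed control generating $\bar x$ has mean zero, so $\bar f=f(\cdot,\cdot,0)$. An abnormal costate has $p_4\equiv-\nu\le0$ and $p_5\equiv0$, and (2) gives $-\dot p_2=\nu$. As in Proposition 4.1, this forces $\nu=0$ and $p\equiv0$. ∎

Each relaxed process in this sequence is isolated, so it has sharp abnormal multipliers by Theorem 2.1. The example shows that these multipliers can lose their sharpness in the limit, and such a limit is how Type A is derived from Type B in [11].
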